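# On the Complexity of Optimal Value Functions for Almost Every Reward: Deep ReLU Networks and Offline Reinforcement Learning without Dynamic Closure

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for offline reinforcement learning (RL) with deep ReLU networks usually assume that Bellman backups are smooth. With deterministic transitions or degenerate noise, this can fail even for an infinitely smooth model, because the optimal value function $Q^*$ has kinks and may be fractal. We show that, for almost every reward, the assumption is not needed.

We consider discounted problems on $[0,1]^d$ with finitely many actions and Lipschitz dynamics driven by arbitrary noise, in which only countably many states can be revisited exactly. For almost every reward, we prove that a trajectory meets only a bounded number of states where two actions are optimal. As a result, $Q^*$ can be computed to accuracy $\epsilon$ with $\epsilon^{-2-o(1)}$ calls to the model, and with $\epsilon^{-o(1)}$ calls if the dynamics are deterministic. For smooth models, deep ReLU networks of the same sizes approximate $Q^*$ uniformly. The exponents depend on neither the dimension nor the discount factor, although the constants do.

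We deduce offline sample complexity bounds with no closure assumption, and superlinear convergence of policy iteration. We also show that kernel methods and networks of bounded depth cannot attain these exponents.

## 1 Introduction

Offline RL learns a policy from logged transitions. In a continuous state space, a value-based learner must represent $Q^*$ by a function approximator, typically a deep ReLU network. A guarantee for such a learner therefore starts from a bound on the size of a network that approximates $Q^*$.

Statistical analyses usually obtain this bound by assumption. Nguyen-Tang et al. (2022) require the Bellman operator to map networks into a ball of the Besov space $B^\alpha_{p,q}$. They call this the *Besov dynamic closure* and derive a sample complexity of order $\epsilon^{-2-2d/\alpha}$. The closure holds when the reward and the transition density are smooth, but it does not follow from smooth equations of motion. Without enough noise, nothing removes the kinks created by the maximum over actions, and the dynamics can copy them to all scales. For such systems, the general bounds on network size and planning cost are powers of $1/\epsilon$ whose exponent grows with the dimension or the horizon. This leads to our question:

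> *Is the optimal value function of a smooth system as easy for a deep network as the system itself, even when that value function is not smooth?*

**Our contributions.** For almost every reward the answer is yes, up to the Monte Carlo cost of averaging the noise. Table 1 summarizes the rates.

- First, we bound the number of ties between optimal actions along a trajectory (Theorem 5.1). No action gap, mixing, transition density or stability is assumed.
- Second, we deduce planning and approximation rates whose exponents, for smooth models, are free of the dimension and the horizon (Theorem 5.2). These give offline guarantees without closure (Theorem 5.3).
- Third, we show that kernels, bounded depth and Besov smoothness cannot give these rates (Theorem 5.4). We also show that the planning bound fails for some rewards (Proposition 5.1).

| Work | Regularity | Rewards | Network size | Samples |
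|---|---|---|---|---|
| Nguyen-Tang et al. (2022) | Besov closure | all | $\epsilon^{-d/\alpha}$ | $\epsilon^{-2-2d/\alpha}$ |
| Grid interpolation | Lipschitz model | all | $\epsilon^{-d/\beta}$ | – |
| Jentzen et al. (2025) | network model | all | $\epsilon^{-c}$, $c$ depends on $\gamma$ | – |
| This work | deterministic Besov model, $\gamma L<1$ | a.e. | $\epsilon^{-d/\alpha}$ | $\epsilon^{-2-d/\alpha}$ |
| This work | deterministic $C^\infty$ model | a.e. | $1$ | $\epsilon^{-2}$ |
| This work | $C^\infty$ model, any noise | a.e. | $\epsilon^{-2}$ | $\epsilon^{-6}$ |

*Table 1: Dependence on $\epsilon$, up to factors $\epsilon^{-o(1)}$. Here $L$ is the Lipschitz constant of the dynamics and $\beta\le1$ is a Hölder exponent of $Q^*$. Our rows use Assumption 5.1, and the sample bounds assume concentrability.*

**Problem scope.** We study the exponent of $1/\epsilon$ for a fixed problem with finitely many actions. Our constants depend on the problem and can be exponential in the dimension and the horizon. One of them comes from a compactness argument.

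**Notations.** We write $|\cdot|$ for the maximum norm, $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm, and $H=(1-\gamma)^{-1}$. Positive constants $c,C$ may change from line to line and never depend on $\epsilon$.

## 2 Related Work

**RL with deep ReLU networks.** Fan et al. (2020), Nguyen-Tang et al. (2022) and Liu et al. (2022) assume Hölder, Besov or Barron closure. Dong et al. (2020) show that simple dynamics can produce value functions with exponentially many linear pieces, and they propose adding a short model-based search to a $Q$-network. Harder and Peitz (2024) study the Hölder continuity and non-differentiability of value functions.

The closest positive result is that of Jentzen et al. (2025). They turn a network for the model into an $L^2$ approximation of $Q^*$ of size polynomial in $d$ and $1/\epsilon$. Their dependence on $d$ is better than ours and they need no genericity, but their exponent depends on the discount factor.

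**Planning with a simulator.** Grid methods have an exponent proportional to $d$ (Chow and Tsitsiklis, 1989). Rust (1997) avoids this when there is a Lipschitz transition density. For general MDPs, $\epsilon^{-\Omega(H)}$ calls are necessary (Kearns et al., 2002), and polynomially many suffice (Beck et al., 2023). Hren and Munos (2008) and Grill et al. (2016) obtain instance-dependent exponents that measure how many paths are nearly optimal. Grill et al. (2019) obtain $\tilde O(\epsilon^{-4})$ for entropy-regularized problems. Our multilevel recursion is that of Beck et al., applied to a different operator.

**Generic optimization problems.** Our count of ties is in the spirit of Bernard and Contreras (2008), who bound the number of ergodic minimizing measures across a finite-dimensional family of generic Lagrangians. It also resembles the isolation arguments of Beier and Vöcking (2006). Superlinear convergence of policy iteration was known under additional regularity conditions (Puterman and Brumelle, 1979; Santos and Rust, 2004).

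## 3 Preliminaries

Let $\mathcal S=[0,1]^d$, let $\mathcal A$ have $A\ge2$ elements, and put $\mathcal X=\mathcal S\times\mathcal A$. The discount factor is $\gamma\in(0,1)$. States evolve by
$$s_{t+1}=F(s_t,a_t,\omega_t),$$
where the $\omega_t$ are i.i.d. on an arbitrary probability space. The map $F$ is measurable and $L$-Lipschitz in the state, with $L\ge1$. We set $\chi=0$ if $F$ does not depend on $\omega$, and $\chi=2$ otherwise.

The mean reward $r$ is Lipschitz in the state, with $|r|\le R$. The operation $\mathrm{clip}$ truncates to $[-HR,HR]$.

For $q:\mathcal X\to\mathbb R$, let $V_q(s)=\max_a q(s,a)$. Let $\mathrm{gap}_q(s)$ be the largest entry of $q(s,\cdot)$ minus the second largest. The function $Q^*$ is the fixed point of
$$T^*q(x)=r(x)+\gamma\,\mathbb E V_q(F(x,\omega)),$$
and $V^*=V_{Q^*}$. We put $Z_\tau=\{s:\mathrm{gap}_{Q^*}(s)\le\tau\}$ and call the points of $Z_0$ *ties*.

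Fix $\beta\in(0,1]$ with $\gamma L^\beta<1$. The $\beta$-Hölder seminorm in the state satisfies $[T^*q]_\beta\le \mathrm{Lip}(r)+\gamma L^\beta[q]_\beta$. Hence
$$[V^*]_\beta\le[Q^*]_\beta\le \frac{\mathrm{Lip}(r)}{1-\gamma L^\beta}.\tag{1}$$

**Offline regime.** The learner sees $n$ i.i.d. triples $(x_i,y_i,s_i')$. Here $x_i\sim\mu$, $s_i'=F(x_i,\omega_i)$, $|y_i|\le R$ and $\mathbb E[y_i\mid x_i]=r(x_i)$. For an initial law $\rho$, let $d^\pi$ be the normalized discounted occupancy of $\pi$, and let $\mathrm{SubOpt}(\pi)=\mathbb E_\rho[V^*-V^\pi]$.

### 3.1 Deep ReLU Networks as Function Approximation

The *size* of a network is its number of nonzero parameters. A function on $\mathcal X$ is represented by a network with $A$ outputs. Sums, maxima, minima and truncations are computed exactly. Carrying values across layers multiplies the size by at most a constant times the depth.

### 3.2 Almost every reward

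**Definition 3.1.** Let $r_0$ be Lipschitz. Let $\phi_1,\phi_2,\dots$ have dense span in $C(\mathcal X)$, with $\sum_j(\|\phi_j\|_\infty+\mathrm{Lip}(\phi_j))<\infty$. Let $\xi_1,\xi_2,\dots$ be independent real random variables with densities and $\sup_j\mathbb E|\xi_j|<\infty$. A property holds for *almost every reward* if, for every such choice, it holds with probability one for
$$r=r_0+\sum_j\xi_j\phi_j .$$

The perturbation may be arbitrarily small and infinitely smooth. It is drawn once and does not vary with time. The dynamics are not perturbed.

## 4 Rollouts That Branch Only near Ties

A coarse approximation of $Q^*$ identifies the optimal action away from ties. Algorithm 1 follows that action. It relies on a finer estimate only near a tie, or after $k$ steps.

**Algorithm 1.**

*Input:* a model $(\tilde F,\tilde r)$, integers $k,M,N$, a threshold $\tau\in(0,1]$, and a ReLU network $\bar q$ with $\|\bar q-Q^*\|_\infty\le\tau/6$.

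1. Let $\bar\pi$ be greedy for $\bar q$, and put $w(s)=\min\{1,(6\,\mathrm{gap}_{\bar q}(s)/\tau-3)_+\}$.

2. Define a *block* as follows. Given $q$, $x=(s_0,a_0)$ and $\omega=(\omega_0,\dots,\omega_{k-1})$, let $s_{t+1}=\tilde F(s_t,a_t,\omega_t)$ and $a_{t+1}=\bar\pi(s_{t+1})$. Put $v_k=V_q(s_k)$ and, for $t=k-1,\dots,1$,
$$v_t=w(s_t)\big(\tilde r(s_t,a_t)+\gamma v_{t+1}\big)+(1-w(s_t))V_q(s_t).\tag{2}$$
The block returns $\Phi_\omega q(x)=\tilde r(x)+\gamma v_1$.

3. Set $q_0=0$. For deterministic dynamics, set $q_j=\mathrm{clip}\,\Phi q_{j-1}$. Otherwise define the random function
$$q_j=\mathrm{clip}\Big[\frac1{M^j}\sum_{i=1}^{M^j}\Phi_{\omega^{0,i}}q_0+\sum_{l=1}^{j-1}\frac1{M^{j-l}}\sum_{i=1}^{M^{j-l}}\big(\Phi_{\omega^{l,i}}q_l^{l,i}-\Phi_{\omega^{l,i}}q_{l-1}^{l,i}\big)\Big].\tag{3}$$
Here $q_l^{l,i}$ and $q_{l-1}^{l,i}$ are copies of $q_l$ and $q_{l-1}$. All these copies and all noise blocks $\omega^{l,i}$ are independent.

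*Output:* $q_N$, evaluated recursively at any requested point.

The parameters $k,M,\tau,\bar q$ will not depend on $\epsilon$. In particular, $\bar q$ is computed once, for example on a grid.

For offline learning we use the modified residual minimization of Antos et al. (2008) over two classes of networks, $\mathcal F$ and $\mathcal G$:
$$\hat f\in\arg\min_{f\in\mathcal F}\max_{g\in\mathcal G}\big[\mathcal L(f;f)-\mathcal L(g;f)\big],\qquad \mathcal L(g;f)=\frac1n\sum_{i}\big(g(x_i)-y_i-\gamma V_f(s_i')\big)^2.\tag{4}$$
This estimator uses neither the model nor $\bar q$. Algorithm 1 serves only to show that $\mathcal F$ can be small.

## 5 Main Result

**Assumption 5.1 (Countable recurrence).** Call $s$ *returning* if some nonempty finite action sequence leads from $s$ back to exactly $s$ with positive probability. At most countably many states are returning.

**Example 5.1.** The assumption holds whenever the transition laws have no atoms, however weak or low-dimensional the noise. It also holds for deterministic dynamics in which every composition of the maps $F(\cdot,a)$ has isolated fixed points, such as strict contractions. It fails if an action leaves an open set of states unchanged.

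**Theorem 5.1 (Few ties).** *Under Assumption 5.1, almost every reward has the following property. From every initial state, with probability one over the noise, no action sequence visits $Z_0$ more than $\lfloor d/\beta\rfloor$ times.*

We call a reward with this property *regular*. The statements about networks also need a measure of the model's complexity.

**Assumption 5.2 (Model exponent $b\ge0$).** For every $b'>b$ there is $C$ such that the following holds for all $\eta\in(0,1/2)$, $a$ and $\omega$. The maps $r(\cdot,a)$ and $F(\cdot,a,\omega)$ are uniformly within $\eta$ of networks of size at most $C\eta^{-b'}$, depth at most $C\log(1/\eta)$, and weights at most $\eta^{-C}$.

**Example 5.2.** If these maps lie in a bounded subset of $B^\alpha_{p,q}$ with $\alpha>d/p$, then Lemma C.1 gives $b=d/\alpha$. If they are $C^\infty$ with derivatives bounded uniformly in $\omega$, then $b=0$. The same holds if they are networks of bounded size and weights.

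**Theorem 5.2.** *Let $r$ be regular and let $\theta>0$.*

*(a) Planning. There are $k,M,\tau,C$ such that, for every $\epsilon\in(0,1/2)$ and a suitable $N$, Algorithm 1 with the true model satisfies*
$$\sup_x\mathbb E\big(q_N(x)-Q^*(x)\big)^2\le\epsilon^2 .$$
*Computing $q_N(x)$ takes at most $C\epsilon^{-\chi-\theta}$ arithmetic operations and calls to $F$ and $r$.*

*(b) Networks. Under Assumption 5.2 there is $C$ such that, for every $\epsilon\in(0,1/2)$, some ReLU network $f$ satisfies $\|f-Q^*\|_\infty\le\epsilon$ and has*
$$\text{size}\le C\epsilon^{-\chi-b/\beta-\theta},\qquad\text{depth}\le C\log^3(1/\epsilon),\qquad\text{weights}\le\epsilon^{-C}.$$

*(c) Policy iteration. Let $m=\lfloor d/\beta\rfloor+1$. From any initial stationary policy, the iterates $\pi_j$ of exact policy iteration satisfy*
$$\|Q^*-Q^{\pi_{j+m}}\|_\infty\le o(1)\,\|Q^*-Q^{\pi_j}\|_\infty\qquad(j\to\infty).$$

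**Assumption 5.3 (Concentrability).** Every stationary policy satisfies $d^\pi\le\kappa\mu$.

This follows from the coverage assumption of Nguyen-Tang et al. (2022).

**Theorem 5.3 (Offline RL without closure).** *Let $r$ be regular, let Assumptions 5.2 and 5.3 hold, and let $\theta>0$. For all sufficiently small $\epsilon$, there are classes $\mathcal F,\mathcal G$ of ReLU networks, depending only on $d,A,H,R,\chi,b,\beta,\kappa,\theta,\epsilon$, with the following property. If*
$$n\ge\big(\sqrt\kappa/\epsilon\big)^{2+2\chi+b/\beta+\theta}\log(e/\delta),$$
*then, with probability at least $1-\delta$, the greedy policy of (4) has $\mathrm{SubOpt}\le\epsilon$.*

For a deterministic Besov model with $\gamma L<1$, we can take $\beta=1$. The exponent is then arbitrarily close to $2+d/\alpha$, which is the exponent for regression on the reward alone. For $C^\infty$ models, the dimension and the horizon leave the exponent, even if the dynamics are chaotic. We do not claim that the sample exponent for noisy dynamics is optimal.

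**On the role of deep ReLU networks.** Consider the following *tent system*. There are two actions. Both apply $\Lambda(t)=1-|2t-1|$ to every coordinate. The rewards $r_1,r_2$ of the two actions are independent centered Gaussian fields with covariance $\varrho(s,s')=e^{-\|s-s'\|_2^2/2}$. The laws $\rho$ and $\mu$ are uniform.

Each field is a Gaussian series in the functions $e^{-\|s\|_2^2/2}s^j/\sqrt{j!}$, $j\in\mathbb N_0^d$, so it fits Definition 3.1. Assumptions 5.1–5.3 hold with $\chi=b=0$ and $\kappa=2$.

**Theorem 5.4 (Separation).** *In the tent system, let $d\ge2$, $\gamma\in(1/2,1)$, $\beta_0=\log_2(1/\gamma)$ and $Q_1=Q^*(\cdot,1)$.*

*(a) There is $c>0$ such that, for every $N\ge1$ and every subspace $W\subset L^2(\mathcal S)$ of dimension at most $N$,*
$$\mathbb P\big(\mathrm{dist}(Q_1,W)\ge cN^{-3/(2d)}\big)\ge c .$$

*(b) Almost surely, for each $D$ and all small $\epsilon$, every network with $D$ hidden layers that is within $\epsilon$ of $Q_1$ in $L^2$ has size at least $c\,\epsilon^{-(1/\beta_0-1)/D}$.*

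*(c) Almost surely, $Q_1\notin B^\alpha_{p,q}$ for all $\alpha>\beta_0$ and $p,q\in[1,\infty]$.*

Note that $1/\beta_0\asymp H$. Thus $Q^*$ has Besov smoothness $O(1/H)$, and bounded depth forces an exponent that grows with $H$. Deep networks need only size $\epsilon^{-o(1)}$.

A method with a fixed kernel returns a combination of kernel sections at the observed states. In this system those states are independent of the reward. By (a), such a method needs $n\ge c\epsilon^{-2d/3}$ to estimate $Q^*$ within $\epsilon$ with high probability. The estimator (4) needs $n=\epsilon^{-2-\theta}$, as shown in Step 8.

Finally, "almost every" cannot be replaced by "every" in Theorem 5.2(a), even with instance-dependent constants. The planners there can be given rational parameters, so they form a countable family.

**Proposition 5.1 (Exceptional rewards).** *For each $d\ge2$ there are deterministic dynamics satisfying Assumption 5.1 with the following property. Take any countable family of randomized planners and any $\zeta<(d-1)/\log_2(2/\gamma)$. There is a 1-Lipschitz reward for which none of them, for all small $\epsilon$, attains root mean square error $\epsilon$ at every point using $\epsilon^{-\zeta}$ calls.*

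## 6 Technical Review

The optimal value is a convex function of the reward. Ties at $m$ distinct states give it an $m$-dimensional subdifferential, which is a condition of codimension $m$. Once the actions and the noise are fixed, the states of a trajectory depend only on its $d$ initial coordinates. For $m>d/\beta$, no initial state can therefore satisfy all $m$ conditions. Compactness extends this from ties to near ties.

In Algorithm 1, an error passes through a block in one of two ways. It is either discounted by $\gamma^k$, or it enters at a near tie. Since near ties are few, most blocks in any chain are of the first kind. The block operator thus contracts at a rate exponentially small in $k$, while it branches only $Ak$ times. In contrast, $k$ steps of value iteration branch $A^k$ times. Letting $k$ grow drives the exponent to $0$, or to $2$ when the noise must be averaged.

## 7 Conclusion and Discussion

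For almost every reward, a deep network represents $Q^*$ at essentially the cost of representing the model and averaging the noise. This replaces the dynamic closure by conditions on the model, and it covers value functions with almost no classical smoothness.

**Effective constants.** The threshold $\tau$ comes from Dini's theorem. An explicit bound would need a quantitative form of Assumption 5.1.

**Continuous actions and optimization.** With continuous actions, a coarse approximation does not identify the optimal action exactly, so our argument does not apply. Theorem 5.3 also assumes that (4) is solved exactly.

## A Proof of Theorems 5.1–5.3

Throughout, $m=\lfloor d/\beta\rfloor+1$.

### Step 1: Families of convex functions

**Lemma A.1.** *For $u\in\mathcal S$, let $g_u:\mathbb R^m\to\mathbb R$ be convex, with*
$$|g_u(z)-g_{u'}(z)|\le C(1+|z|)\,|u-u'|^\beta .$$
*Then, for Lebesgue-almost every $z$, none of the subdifferentials $\partial g_u(z)$ has an interior point.*

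*Proof.* Fix a rational vector $v$ and an integer $K\ge1$. Consider the pairs $(u,z)$ with $|z|\le K$ for which $\partial g_u(z)$ contains the closed Euclidean ball of radius $1/K$ about $v$. For two such pairs,
$$g_u(z')-g_u(z)\ge\langle v,z'-z\rangle+\|z'-z\|_2/K .$$
Add the same inequality with the pairs exchanged. This gives
$$\|z-z'\|_2\le CK(1+K)|u-u'|^\beta .$$
Divide $\mathcal S$ into $j^d$ equal cubes. The points $z$ are then covered by $j^d$ balls of radius $O(j^{-\beta})$. Their outer measure is $O(j^{d-m\beta})$, which tends to $0$. Take the countable union over $v$ and $K$. ∎

### Step 2: Proof of Theorem 5.1

*Distinct ties.* Fix times $t_1<\dots<t_m$, a sequence of $t_m$ actions, and the noise. Let $y_i(u)$ be the state at time $t_i$ from the initial state $u$. It is Lipschitz in $u$ and does not depend on the reward. Put
$$g_u(\xi)=\sum_{i=1}^mV^*_\xi(y_i(u)).$$
This is a supremum, over policies, of affine functions of $\xi$. It is therefore convex.

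Suppose that, for some $\xi$ and $u$, the $y_i=y_i(u)$ are distinct ties. Let $\pi_0$ choose the first optimal action at every state. Let $\pi_i$ agree with $\pi_0$ except at $y_i$, where it chooses a different optimal action $a_i'$. All these policies are optimal.

Let $\nu_i$ be the unnormalized discounted state-action occupancy of $\pi_i$, started from $\sum_l\delta_{y_l}$. For $0\le i\le m$ and $1\le l\le m$, the mass $\nu_i(\{(y_l,a_l')\})$ is at least $1$ if $i=l$, and is $0$ otherwise. Hence $\nu_1-\nu_0,\dots,\nu_m-\nu_0$ are linearly independent.

The $\phi_j$ have dense span, so the matrix with entries $\int\phi_j\,d(\nu_i-\nu_0)$ has rank $m$. Choose a set $I$ of $m$ independent columns. The vectors
$$\Big(\int\phi_j\,d\nu_i\Big)_{j\in I},\qquad i=0,\dots,m,$$
are affinely independent. Each is a subgradient of $g_u$ in the variables $\xi_I$, because $g_u(\xi')\ge\int r_{\xi'}\,d\nu_i$ with equality at $\xi'=\xi$. This partial subdifferential therefore has an interior point.

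Now fix $I$ and condition on the coordinates outside $I$. By (1), Lemma A.1 applies, and $\xi_I$ has a density. So with probability one, no $u$ gives a partial subdifferential with an interior point. There are countably many $I$. Thus, with probability one, no $u$ makes the $y_i(u)$ distinct ties.

These events are measurable in $(\xi,\omega)$. Each exceptional event is a countable union of sets of the form
$$\{\exists u\ \forall i:\ f_i(u,\xi,\omega)\ge0\}=\bigcap_j\Big\{\max_{u\in\mathcal S}\min_{i\le j}f_i\ge0\Big\},$$
with $f_i$ continuous in $u$ and measurable in $(\xi,\omega)$.

Apply Fubini's theorem and take a countable union over times and finite action sequences. For almost every reward and almost every noise sequence, no trajectory contains $m$ distinct ties.

*Repeated ties.* Fix a state $y$. By the argument above with one point, a tie at $y$ makes $V^*_\xi(y)$ non-differentiable in some coordinate $\xi_j$. A convex function of one variable has only countably many such points, so this has probability zero. By Assumption 5.1, for almost every reward no returning state is a tie.

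Fix such a reward, an initial state, a finite action sequence and times $t<t'$. The noises $\omega_t,\omega_{t+1},\dots$ are independent of $s_t$. Hence $\mathbb P(s_{t'}=s_t\in Z_0)=0$. A countable union shows that, almost surely, no tie is visited twice. ∎

### Step 3: From ties to near ties

From now on $r$ is regular. Consider the probability that some action sequence, under dynamics $\tilde F$, visits $Z_\tau$ at least $m$ times by time $T$. Let $p(T,\tau)$ be its supremum over initial states and over measurable $\mathcal S$-valued $\tilde F$ with $\|\tilde F-F\|_\infty\le\tau$.

**Lemma A.2.** *For every $T$, $p(T,\tau)\to0$ as $\tau\to0$.*

*Proof.* With the same actions and noise, the trajectories of $F$ and $\tilde F$ differ by at most $TL^T\tau$ up to time $T$. The gap is uniformly continuous. So there is $\tau'>0$, tending to $0$ with $\tau$, such that a visit to $Z_\tau$ under $\tilde F$ implies a visit to $Z_{\tau'}$ under $F$.

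From the initial state $u$, the probability in question is therefore at most
$$\sum_{a_0,\dots,a_{T-1}}\ \sum_{t_1<\dots<t_m\le T}\mathbb E\prod_{i=1}^m\min\big\{1,(2-\mathrm{gap}_{Q^*}(s_{t_i})/\tau')_+\big\},$$
where the $s_t$ follow $F$. This expression is continuous in $u$. By regularity, it decreases to $0$ for each $u$ as $\tau'\downarrow0$. Dini's theorem makes the convergence uniform. ∎

### Step 4: The block operator contracts

Put $\lambda=2A\gamma^{k/2}$, with $k$ large enough that $\lambda\le1/18$. By Lemma A.2, choose $\tau$ with $p(2mk,\tau)\le\gamma^{mk}$. Suppose that $\tilde F$ and $\tilde r$ are uniformly within $\eta\le\tau$ of $F$ and $r$.

The gaps of $\bar q$ and $Q^*$ differ by at most $\tau/3$. By the definition of $w$,
$$w(s)>0\ \Rightarrow\ \mathrm{gap}_{\bar q}(s)>\tau/2\ \Rightarrow\ \bar\pi(s)\text{ is optimal},\qquad w(s)<1\ \Rightarrow\ s\in Z_\tau.\tag{5}$$

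By (1), $|\tilde r(x)+\gamma\mathbb EV^*(\tilde F(x,\omega))-Q^*(x)|\le C\eta^\beta$ for all $x$. Take $q=Q^*$ in (2). Whenever $w(s_t)>0$, we have $V^*(s_t)=Q^*(s_t,a_t)$. Backward induction then gives $|\mathbb E[v_t\mid s_t]-V^*(s_t)|\le CH\eta^\beta$. Hence
$$\|\mathbb E\Phi_\omega Q^*-Q^*\|_\infty\le C\eta^\beta.\tag{6}$$

Define
$$\ell_t=w(s_1)\cdots w(s_{t-1})(1-w(s_t))\quad(t<k),\qquad \ell_k=w(s_1)\cdots w(s_{k-1}).$$
These weights sum to one. Unrolling (2) gives
$$\Phi_\omega q(x)-\Phi_\omega Q^*(x)=\sum_{t=1}^k\gamma^t\ell_t\,(V_q-V^*)(s_t).\tag{7}$$
Introduce the positive linear operator
$$\mathcal Ku(x)=\mathbb E\sum_{t=1}^k\gamma^t\ell_t\sum_{a}u(s_t,a).$$

**Lemma A.3.** *There is a function $\psi$ with $1\le\psi\le C$ and $\mathcal K\psi\le\lambda\psi$. The constant depends only on $A,\gamma,k,m$.*

*Proof.* Generate a trajectory of $\tilde F$ in stages, using one i.i.d. noise sequence. Within a stage, follow $\bar\pi$ after the first action. End the stage at its step $t<k$ with probability $1-w(s_t)$, and at step $k$ in any case. Begin the next stage with a uniformly random action.

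If $T_i$ is the length of stage $i$, then
$$\mathcal K^{2m}1(x)=A^{2m}\,\mathbb E\gamma^{T_1+\dots+T_{2m}}.$$
By (5), a stage shorter than $k$ ends in $Z_\tau$. So, except with probability $p(2mk,\tau)$, at least $m$ of the $2m$ stages have length $k$. Therefore
$$\mathcal K^{2m}1\le2A^{2m}\gamma^{mk}\le\lambda^{2m}.$$
Set $\psi=\sum_{j=0}^{2m-1}\lambda^{-j}\mathcal K^j1$. It is bounded because $\mathcal K1\le A$. Moreover,
$$\mathcal K\psi=\lambda\big(\psi-1+\lambda^{-2m}\mathcal K^{2m}1\big)\le\lambda\psi.\qquad∎$$

### Step 5: Proof of Theorem 5.2(a)

We keep the model error $\eta$ for use in Step 6. Part (a) is the case $\eta=0$. Clipping never increases the distance to $Q^*$. Apart from its $Ak$ evaluations of $q$, a block costs a constant number of operations and calls.

*Deterministic dynamics.* By (6) and (7),
$$|q_j-Q^*|\le\mathcal K|q_{j-1}-Q^*|+C\eta^\beta .$$
Lemma A.3 gives $\|q_N-Q^*\|_\infty\le C(\lambda^N+\eta^\beta)$. One evaluation of $q_N$ uses at most $(2Ak)^N$ blocks. If $\eta\le c\epsilon^{1/\beta}$, accuracy $\epsilon$ therefore requires at most
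$$C\epsilon^{-\log(2Ak)/\log(1/\lambda)}$$
blocks. The exponent tends to $0$ as $k\to\infty$.

*General dynamics.* Take $M=\lfloor1/(6\lambda)\rfloor\ge3$, and suppose that $\eta^{2\beta}\le M^{-N}$. Put $u_j(x)=\mathbb E(q_j(x)-Q^*(x))^2$. If $q_j$ is independent of $\omega$, then (7) and Cauchy–Schwarz give
$$\mathbb E(\Phi_\omega q_j-\Phi_\omega Q^*)^2\le\mathcal Ku_j .$$
The mean of the bracket in (3) telescopes to $\mathbb E\Phi_\omega q_{j-1}$, and its summands are independent. Adding squared bias and variance, we get for $j\le N$
$$u_j\le CM^{-j}+2\mathcal Ku_{j-1}+2\sum_{l=1}^{j-1}M^{l-j}\,\mathcal K(u_l+u_{l-1}).$$
Let $E_j=M^j\sup_x u_j(x)/\psi(x)$. By Lemma A.3,
$$E_j\le C+6\lambda M\sum_{l<j}E_l\le C+\sum_{l<j}E_l .$$
Thus $E_j\le C2^j$, and $u_N\le C(2/M)^N$.

Let $K_j$ count the blocks in one evaluation of $q_j$. Then $K_0=0$ and
$$K_j\le M^j+\sum_{l=1}^{j-1}M^{j-l}\big(2+Ak(K_l+K_{l-1})\big).$$
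Hence $K_j/M^j\le3+2Ak\sum_{l<j}K_l/M^l$, which gives $K_j\le(3AkM)^j$.

Choose the least $N$ with $C(2/M)^N\le\epsilon^2$. Then
$$K_N\le C\epsilon^{-2\log(3AkM)/\log(M/2)}.$$
Since $M$ grows exponentially in $k$, the exponent tends to $2$. For any $\theta'>0$ and large enough $k$, the conditions on $\eta$ hold with $\eta=c\epsilon^{1/\beta+\theta'}$. ∎

### Step 6: Proof of Theorem 5.2(b)

Take $\eta=c\epsilon^{1/\beta+\theta'}$. Let $\tilde r$ and $\tilde F$ be given by Assumption 5.2, with $\tilde F$ truncated to the cube. For measurability in $\omega$, choose the first suitable network in a list of the networks with rational weights. Fix the randomness in (3). Only two operations in $q_N$ are not already network operations.

*Selecting an action.* For $y:\mathcal X\to[0,1]$, replace $y(s,\bar\pi(s))$ by
$$\max_a\Big\{y(s,a)-\frac2\tau\big(V_{\bar q}(s)-\bar q(s,a)\big)\Big\}.$$
This lies in $[0,1]$. By (5), it equals $y(s,\bar\pi(s))$ whenever $w(s)>0$. Apply the replacement to each coordinate of $\tilde F$ and, after rescaling, to $\tilde r$. When $w(s_t)=0$, formula (2) ignores the selected reward and all later states. So the value of each block is unchanged.

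*Multiplying by $w$.* Formula (2) needs one product of bounded numbers. Replace it by the network of Lemma C.2 with accuracy $\eta'$. These products never affect the states.

A block is 1-Lipschitz in $q$ and acquires an error of at most $k\eta'$. The resulting uniform error $e_j$ in $q_j$ therefore satisfies
$$e_j\le2Nk\eta'+2\sum_{l<j}e_l .$$
Taking $\eta'=\epsilon/(2Nk3^N)$ gives $e_N\le\epsilon$. Since $N=O(\log(1/\epsilon))$, each product has size and depth $O(\log(1/\epsilon))$.

*Uniform error.* We now have a random network with root mean square error at most $2\epsilon$ at each point. Its depth is $O(\log^2(1/\epsilon))$ and its weights are at most $\epsilon^{-C}$. Up to logarithms, its size is $C\eta^{-b'}$ times the number of blocks. Its Lipschitz constant is thus at most $\exp(C\log^3(1/\epsilon))$.

At each point, the error exceeds $4\epsilon$ with probability at most $1/4$. Take the median of an odd number $J$ of independent copies. By Hoeffding's inequality, its error exceeds $4\epsilon$ with probability at most $e^{-J/8}$. The median obeys the same Lipschitz bound, and a sorting network computes it with size $O(J^2)$ and depth $O(J)$.

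Choose a grid with $\exp(C\log^3(1/\epsilon))$ points, so fine that the median and $Q^*$ each vary by at most $\epsilon$ on a cell. With $J=O(\log^3(1/\epsilon))$, a union bound over the grid gives a realization with uniform error at most $6\epsilon$. Finally, take $k$ large, $\theta'$ small and $b'$ close to $b$, and rescale $\epsilon$. ∎

### Step 7: Proof of Theorem 5.2(c)

Let $e_j=Q^*-Q^{\pi_j}$. By the standard properties of policy iteration, $e_j\ge0$ and $\|e_j\|_\infty$ decreases to $0$. Fix an optimal deterministic policy $\pi^*$. For $a=\pi_{j+1}(s)$,
$$V^*(s)-Q^*(s,a)\le V^*(s)-Q^{\pi_j}(s,a)\le e_j(s,\pi^*(s)).$$
If the left side is positive, then $s\in Z_\tau$ for every $\tau\ge\|e_j\|_\infty$. For such $\tau$, the performance difference identity gives
$$e_{j+1}(x)\le\sum_{t\ge1}\gamma^t\,\mathbb E^{\pi_{j+1}}_x\big[\mathbf 1_{Z_\tau}(s_t)\,e_j(s_t,\pi^*(s_t))\big].$$
Iterate this $m$ times. Each resulting term requires $m$ visits to $Z_\tau$ along one trajectory, so
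$$\|e_{j+m}\|_\infty\le\|e_j\|_\infty\sum_{1\le t_1<\dots<t_m}\gamma^{t_m}\,p\big(t_m,\|e_j\|_\infty\big).$$
The weights $\gamma^{t_m}$ sum to at most $H^m$. Lemma A.2 and dominated convergence finish the proof. ∎

### Step 8: Proof of Theorem 5.3

Fix a small $\theta'>0$ and put
$$\epsilon_1=(\epsilon/\sqrt\kappa)^{1+\theta'},\quad \ell=\log(1/\epsilon_1),\quad \eta=\epsilon_1^{1/\beta}/\ell,\quad S=\epsilon_1^{-\chi-b/\beta-\theta'}.$$
Consider networks bounded by $HR$ whose weights are at most $e^{\ell^2}$. Nets below are taken in the uniform norm, inside the class.

- Let $\mathcal F$ be a minimal $\epsilon_1$-net of those networks of size at most $S$ and depth at most $\ell^4$ that vary by at most $3\epsilon_1$ between states within distance $\eta$.
- Let $\mathcal G$ be a minimal $\epsilon_1$-net of those networks of size at most $\epsilon_1^{-\chi-\theta'}S$ and depth at most $2\ell^4$.

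For small $\epsilon$, Lemma C.3 gives $\log(|\mathcal F||\mathcal G|)\le\epsilon_1^{-2\chi-b/\beta-3\theta'}$.

*Realizability.* By Theorem 5.2(b), a clipped network of the allowed size is within $\epsilon_1$ of $Q^*$. By (1), it satisfies the variation constraint. Hence some $f^*\in\mathcal F$ has $\|f^*-T^*f^*\|_\infty\le4\epsilon_1$.

*Backups.* Let $f\in\mathcal F$ and $J=\lceil\epsilon_1^{-\chi}\rceil$. For i.i.d. noises, the function
$$r+\frac\gamma J\sum_{i=1}^JV_f(F(\cdot,\omega_i))$$
has expected squared $L^2(\mu)$ distance at most $C\epsilon_1^2$ from $T^*f$. Fix noises that attain this bound. Replace $r$ and $F$ by networks of accuracy $\eta$. By the variation constraint, the function changes by at most $4\epsilon_1$. After clipping, it belongs to the class covered by $\mathcal G$. Therefore
$$\min_{g\in\mathcal G}\|g-T^*f\|_\mu\le C\epsilon_1 .$$

*Estimation.* This part follows Chen and Jiang (2019). For $f\in\mathcal F$ and $g\in\mathcal G\cup\{f\}$, the summands of $\mathcal L(g;f)-\mathcal L(T^*f;f)$ are bounded. They have mean $\|g-T^*f\|_\mu^2$ and variance at most $C$ times that mean.

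Let $\Delta=C\log(e|\mathcal F||\mathcal G|/\delta)/n$. By Bernstein's inequality, with probability at least $1-\delta$, all such pairs satisfy
$$\tfrac12\|g-T^*f\|_\mu^2-\Delta\le\mathcal L(g;f)-\mathcal L(T^*f;f)\le\tfrac32\|g-T^*f\|_\mu^2+\Delta .$$
The objective of (4) at $f$ thus lies between $\frac12\|f-T^*f\|_\mu^2-C\epsilon_1^2-2\Delta$ and $\frac32\|f-T^*f\|_\mu^2+2\Delta$.

If $\theta'$ is small enough in terms of $\theta$, the assumed sample size gives $\Delta\le\epsilon_1^2$. Comparing $\hat f$ with $f^*$ yields
$$\|\hat f-T^*\hat f\|_\mu\le C\epsilon_1 .$$

*Sub-optimality.* Telescoping, as in Xie and Jiang (2020), gives for every stationary $\pi$
$$\mathbb E_\rho V^\pi\le\mathbb E_\rho V_{\hat f}+H\,\mathbb E_{d^\pi}[T^*\hat f-\hat f],$$
with equality for the greedy policy $\hat\pi$. Hence $\mathrm{SubOpt}(\hat\pi)\le2H\sqrt\kappa\,\|\hat f-T^*\hat f\|_\mu\le\epsilon$ for small $\epsilon$. ∎

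In the tent system, $e=\max_a|\hat f-Q^*|$ satisfies $e\le\max_a|\hat f-T^*\hat f|+\gamma\,e\circ\Lambda$. Since $\Lambda$ preserves Lebesgue measure, we also get $\|\hat f-Q^*\|_\mu\le C\epsilon_1$.

## B Proof of the Lower Bounds

### Proof of Theorem 5.4(a)

We use a dimension argument in the manner of Barron (1993). Define the bounded operator $\mathcal Df(s)=f(s/2)-\gamma f(s)$ on $L^2(\mathcal S)$. Since $\Lambda(s/2)=s$,
$$\mathcal DQ_1(s)=r_1(s/2)+\gamma\,(r_2-r_1)_+(s).$$
Put $g=(r_2-r_1)/\sqrt2$, a field with covariance $\varrho$. The values of $\mathcal DQ_1$ at the rewards $r$ and $-r$ have the same law, and their sum is $\sqrt2\gamma|g|$. It therefore suffices to prove the claim for $|g|$ and a space containing $\mathcal DW$.

Let $h=1/\lceil N^{1/d}\rceil$. Let $W'$ be spanned by $\mathcal DW$ and the functions that are affine on each cell of the grid of mesh $h$. Then $\dim W'\le CN$. Let $\Pi$ be the orthogonal projection onto $W'$, and put $Y=\|(I-\Pi)|g|\,\|_2^2$.

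*First moment.* We have
$$\mathbb E|g(s)||g(s')|=\tfrac2\pi\big(\sqrt{1-\varrho^2}+\varrho\arcsin\varrho\big)=\sum_{j\ge0}c_j\varrho^{2j}.$$
The second derivative in $\varrho$ is $\frac2\pi(1-\varrho^2)^{-1/2}$, so $c_j>0$ and $c_j\asymp j^{-5/2}$.

The integral operator $G_j$ with kernel $\varrho^{2j}$ is positive semidefinite and has trace $1$. By Schur's test, its norm is at most $(\pi/j)^{d/2}$. Thus $\mathrm{tr}(\Pi G_j)\le1/2$ for $j\ge Ch^{-2}$, and
$$\mathbb EY=\sum_jc_j\,\mathrm{tr}((I-\Pi)G_j)\ge ch^3 .$$

*Higher moment.* Let $X=\|g\|_{C^2}$, which has Gaussian tails. Approximate $|g|$ by $0$ on cells where $g$ has a zero, and by an affine function on the other cells. This gives
$$Y\le Ch^4X^2+Ch^2X^2\,\mathrm{Leb}\{|g|\le ChX\}.$$
The joint density of $(g(s),g(s'))$ is at most $C/|s-s'|$, which is integrable because $d\ge2$. Hence $\mathbb E\,\mathrm{Leb}\{|g|\le t\}^2\le Ct^2$. Split according to $j-1\le X<j$ and apply Hölder's inequality:
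$$(\mathbb EY^{3/2})^{2/3}\le Ch^3\sum_{j\ge1}j^3\,\mathbb P(X\ge j-1)^{1/6}\le Ch^3 .$$
Hölder's inequality now gives $\mathbb P(Y\ge\mathbb EY/2)\ge c$. ∎

### Proof of Theorem 5.4(b) and (c)

Write $\hat f(k)=\int_{\mathcal S} f(s)\cos(\pi ks_1)\,ds$, where $s_1$ is the first coordinate. Invariance of Lebesgue measure gives $\widehat{f\circ\Lambda}(2k)=\hat f(k)$. Symmetry gives $\widehat{f\circ\Lambda}(1)=0$.

With $\bar r=\max(r_1,r_2)$, we have $V^*=\bar r+\gamma V^*\circ\Lambda$. Therefore
$$\gamma^{-j}\,\widehat{V^*}(2^j)\to\Gamma(\bar r),\qquad\Gamma(f)=\sum_{i\ge0}\gamma^{-i}\hat f(2^i).$$
The series converges for Lipschitz $f$, because $|\hat f(k)|\le\mathrm{Lip}(f)/k$ and $\gamma>1/2$.

The functional $\Gamma$ is continuous on $C^1$, and $\Gamma(\cos\pi s_1)=1/2$. The functions in the Gaussian series have dense span in $C^1$. So $\Gamma(r_1+r_2)$ is a nondegenerate Gaussian variable. It is independent of $|r_1-r_2|$, and hence $\Gamma(\bar r)\ne0$ almost surely. Since $Q_1-V^*$ is Lipschitz,
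$$|\widehat{Q_1}(2^j)|\ge c\gamma^j=c\,2^{-j\beta_0}\quad\text{for all large }j.\tag{8}$$

For (b), we count linear pieces as in Telgarsky (2016). A network $f$ of size $S$ with $D$ hidden layers has at most $(S+1)^D$ pieces on any line. After clipping, integration by parts gives $|\hat f(k)|\le C(S+1)^D/k$.

Suppose that $\|f-Q_1\|_2\le\epsilon$, and take the largest $j$ with $c\gamma^j\ge2\epsilon$. Then (8) gives
$$(S+1)^D\ge c\,\epsilon\,2^j\ge c\,\epsilon^{1-1/\beta_0}.$$

For (c), suppose that $Q_1\in B^\alpha_{p,q}$, and choose $\alpha'$ with $\beta_0<\alpha'<\min(\alpha,1)$. The $L^1$ modulus of continuity of $Q_1$ is then $O(t^{\alpha'})$. A shift by $1/k$ reverses the sign of the cosine, and $Q_1$ is bounded. Hence $|\widehat{Q_1}(k)|\le Ck^{-\alpha'}$, which contradicts (8). ∎

### Proof of Proposition 5.1

We hide one rewarding leaf, as in Kearns et al. (2002), at each of infinitely many scales. Write $s=(u,y)$ with $y\in[0,1]^{d-1}$. Let $\mathcal A=\{0,1\}^{d-1}$ and $U=\{0\}\cup\{1/j:j\ge1\}$, and define
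$$F(s,a)=\big(u-\tfrac12\mathrm{dist}(u,U),\ \tfrac12(y+a)\big).$$
A returning state has $u\in U$, and its $y$ is the fixed point of one of countably many contractions. So Assumption 5.1 holds.

For $j\ge5$, draw independently a fair bit $z_j$ and a uniform point $y_j\in2^{-j}\{0,\dots,2^j-1\}^{d-1}$. Set
$$r(s,a)=\sup_{j\ge5}z_j\big(2^{-j}-|s-(1/j,y_j)|\big)_+ .$$
Only the $j$-th term can be positive on the invariant slice $u=1/j$. Let $x_j=((1/j,0),0)$ and $\epsilon_j=\gamma^{j+1}2^{-j}/10$. Then $Q^*(x_j)=0$ if $z_j=0$, and $Q^*(x_j)\ge10\epsilon_j$ if $z_j=1$.

Fix a planner, and stop it after $\epsilon^{-\zeta}$ calls. Let $\mathcal E_j$ be the set of rewards on which, when run at accuracy $\epsilon_j$, it has root mean square error at most $\epsilon_j$ at $x_j$. On $\mathcal E_j$, thresholding its output at $5\epsilon_j$ recovers $z_j$ with probability at least $24/25$.

Condition on all pairs other than $(z_j,y_j)$. A call can detect the $j$-th term for at most $2^{d-1}$ values of $y_j$. The planner makes $\epsilon_j^{-\zeta}=o(2^{j(d-1)})$ calls, so it recovers $z_j$ with probability at most $1/2+o(1)$. The conditional probability of $\mathcal E_j$ is therefore at most $0.6$ for large $j$.

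Let $\mathcal E=\bigcap_{j\ge j_0}\mathcal E_j$. For large $j$, its probability given the pairs of index less than $j$ is at most $0.6$. By Lévy's zero-one law, these conditional probabilities converge to $\mathbf 1_{\mathcal E}$. Hence $\mathbb P(\mathcal E)=0$. A countable union over $j_0$ and over the planners completes the proof. ∎

## C Technical Lemmas

**Lemma C.1** (Suzuki, 2019, Proposition 1). *Let $\alpha>d/p$. Every function in the unit ball of $B^\alpha_{p,q}([0,1]^d)$ is uniformly within $O(N^{-\alpha/d})$ of a ReLU network of size $O(N\log N)$, depth $O(\log N)$ and weights $N^{O(1)}$.*

**Lemma C.2** (Yarotsky, 2017, Proposition 3). *On a fixed bounded square, the product of two numbers is uniformly within $\eta$ of a ReLU network of size and depth $O(\log(1/\eta))$ with bounded weights.*

**Lemma C.3** (Suzuki, 2019, Lemma 3). *ReLU networks on $[0,1]^d$ of size at most $S$, depth at most $D$ and weights at most $W\ge2$ have uniform $\eta$-covering number at most $\exp\big(O(SD\log(SDW/\eta))\big)$.*
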